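# Existence and Efficiency of Truthful Equilibria in Common Agency with Externalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

I study common agency games in which the principals care about one another's bids. Each principal dislikes her own bid, the agent likes all bids, utilities and budgets are continuous, and the action set is compact. Boultzis (2020) gave sufficient conditions for the truthful equilibria of such games to be efficient. I give an exact condition. With at least two actions, it holds if and only if all truthful equilibria are efficient, whatever continuous functions of the action are added to the utilities. The condition involves no deep pockets assumption, and in differentiable games it follows from the positivity of certain Jacobian minors. I also prove that truthful equilibria exist under a weakening of strong deep pockets. With finitely many actions this needs no further restriction on externalities, while with infinitely many I use one additional condition. Under arbitrary budgets, the same games have an equilibrium in truthful bids in a weaker sense.

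## 1 Introduction

In a common agency game, several principals offer payment schedules to one decision maker. Such games are usually solved by looking for truthful equilibria, in which each schedule traces an indifference curve of the principal who offers it. Bernheim and Whinston (1986) showed that with quasi-linear utility these equilibria exist and are efficient. Dixit et al. (1997) proved efficiency without quasi-linearity.

Boultzis (2020) allows the utility of each principal to depend on the bids of the others. His efficiency theorem has two hypotheses, conflict of interests and weak deep pockets. The second concerns the equilibrium itself and the allocations that dominate it. He verifies both hypotheses for games without externalities, for games with small externalities of a common sign, and for symmetric equilibria of symmetric quasi-concave games with negative externalities. In the last two cases a principal may care about the other bids only through their sum.

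Two questions remain. Which externalities, exactly, guarantee efficiency? And do games with externalities have truthful equilibria at all? I address both for games in which each principal dislikes her own bid and the agent likes all bids.

The answer to the first question is a condition that I call effective conflict. Its main requirement is that any change in bids which helps the agent must hurt a principal *who had not exhausted her budget*. This condition alone makes all truthful equilibria efficient. If it fails and there are at least two actions, one can create an inefficient truthful equilibrium by adding functions of the action to the utilities. The result covers all four settings in proposition 5 of Boultzis (2020). It also reaches externalities that have mixed signs, are large for some principals, or depend on who pays.

On the second question, I prove existence under a budget condition that I call ample pockets. With finitely many actions no other assumption on externalities is needed. With a compact set of actions I also assume that, when bids are reallocated in a way that leaves the agent indifferent, some principal's utility moves against her own bid. The proof is a fixed point argument which determines bids and utility levels together. If ample pockets is dropped, it still gives an equilibrium in truthful bids, under a weaker definition.

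The closest work on existence concerns games without externalities in bids. Besides Bernheim and Whinston (1986), this includes Ko (2011). He observes that budgets can destroy equilibrium in the model of Dixit et al. (1997), and he reports an existence result under modified definitions. I do not use that result, and my contribution concerns games with externalities. Peters (2001) and Martimort and Stole (2002) study richer contracting possibilities, and Feng (2026) studies screening by principals who control separate outcomes. Here information is complete and bids depend only on a common action. On the mathematical side, I use a theorem of Gale and Nikaido (1965), and my Jacobian condition is a pointwise form of one that Pang and Chandrasekaran (1985) introduced for linear complementarity problems.

Section 2 sets out the model and section 3 states the results. Section 4 examines the role of the assumptions, section 5 works out two applications and section 6 concludes. Appendix A proves the efficiency and existence results, and appendix B holds the remaining proofs.

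## 2 Model

### 2.1 Setting

The agent has index $0$ and the principals have indices $i=1,\dots,n$. For a vector $x$, I write $\tilde x=\sum_i x_i$ and $\tilde x_{-i}=\tilde x-x_i$. The inequality $x\ge y$ is coordinatewise, and $x>y$ means $x\ge y$ and $x\neq y$.

***Agent.*** The agent picks an action $a$ from a nonempty compact metric space $A$, which may be finite.

***Principals.*** Principal $i$ has a continuous budget $\bar b_i:A\to[0,\infty)$. A pair $(a,b)$ is feasible if
$$b\in B(a)=\prod_i[0,\bar b_i(a)].$$
A bidding function for $i$ is any function with $0\le b_i(a)\le\bar b_i(a)$ for all $a$. Principal $i$ is **constrained** at $(a,b)$ if $b_i=\bar b_i(a)$.

***Utilities.*** The utility functions $u_0,u_1,\dots,u_n:A\times R^n\to R$ are continuous, and $u=(u_1,\dots,u_n)$. Throughout I assume **opposing monotonicity**: on each $B(a)$, the function $u_0$ is strictly increasing in every bid, and $u_i$ is strictly decreasing in $b_i$.

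***Timing.*** The principals choose bidding functions simultaneously. The agent then acts and collects the corresponding bids.

This formulation includes both the lobbying and the market games of Boultzis (2020). In the former, measure bids by $b_i-b_{min}$. In the latter, where bids are prices, measure them by the discount $b_{max}-b_i$. Compactness of $A$ and continuity of budgets are additions to his model, but the proofs that a given equilibrium is efficient use neither.

**Definition 1.** *Shift*: A shift of a game has the same actions and budgets, and utilities $u_k(a,b)+v_k(a)$, $k=0,\dots,n$, where the $v_k$ are continuous.

A shift changes how the players value the actions. It leaves their preferences over bids at each action unchanged.

### 2.2 Equilibrium

An action is **optimal** under the profile $b(\cdot)$ if it maximizes $u_0(a,b(a))$.

**Definition 2.** *Equilibrium*: Let $a^o$ be optimal under $b^o(\cdot)$. The pair $(a^o,b^o(\cdot))$ is an equilibrium if, for every $i$ and every bidding function $b_i(\cdot)$, including $b^o_i(\cdot)$,
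$$u_i(a',b_i(a'),b^o_{-i}(a'))\le u_i(a^o,b^o(a^o))$$
for all $a'$ that are optimal under $(b_i(\cdot),b^o_{-i}(\cdot))$. It is a **weak equilibrium** if the inequality holds for at least one such $a'$, whenever optimal actions exist.

The first notion is that of Dixit et al. (1997) and Boultzis (2020), and it lets a deviating principal break the agent's ties. For finite $A$, the second describes play in a pure subgame perfect equilibrium.

Either kind of equilibrium is **efficient** if no feasible pair makes all $n+1$ players weakly better off and one of them strictly better off.

### 2.3 Truthful equilibrium

**Definition 3.** *Truthful bids*: A vector $b\in B(a)$ is truthful at $a$ relative to the targets $r\in R^n$ if, for every $i$,
$$b_i>0\ \Rightarrow\ u_i(a,b)\ge r_i, \tag{T1}$$
$$b_i<\bar b_i(a)\ \Rightarrow\ u_i(a,b)\le r_i. \tag{T2}$$
A profile $b(\cdot)$ is truthful relative to $r$ if $b(a)$ is truthful at every $a$.

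Since $u_i$ is continuous and strictly decreasing in $b_i$, this says that each principal bids the amount that gives her $r_i$, truncated to $[0,\bar b_i(a)]$. It is therefore equivalent to the definition of mutually truthful responses in Boultzis (2020).

**Definition 4.** *Truthful equilibrium*: A truthful equilibrium is an equilibrium $(a^o,b^o(\cdot))$ whose profile is truthful relative to $u(a^o,b^o(a^o))$. A **weak truthful equilibrium** is a weak equilibrium whose profile is truthful relative to some $r\le u(a^o,b^o(a^o))$.

By (T2), a target in a weak truthful equilibrium can fall short of equilibrium utility only for a principal who pays her whole budget.

### 2.4 Additional assumptions

None of the following assumptions is maintained throughout. The first is taken from Boultzis (2020).

**Assumption A.** *Conflict of interests at $(a,b)$.* For every $b'\in B(a)$:

**A1.** If $u_0(a,b')>u_0(a,b)$, then $u_i(a,b')<u_i(a,b)$ for some $i$.

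**A2.** If $u(a,b')>u(a,b)$, then $u_0(a,b')<u_0(a,b)$.

**Assumption B.** *Effective conflict at $(a,b)$.* Assumption A holds at $(a,b)$, and the principal in A1 can always be chosen to be unconstrained at $(a,b)$.

**Assumption C.** *Strong conflict.* If $b,b'\in B(a)$ are distinct and $u_0(a,b')\ge u_0(a,b)$, then some $i$ has $b'_i>b_i$ and $u_i(a,b')<u_i(a,b)$.

**Assumption D.** *Costly substitution.* If $b,b'\in B(a)$ are distinct and $u_0(a,b')=u_0(a,b)$, then some $i$ has
$$(b'_i-b_i)\big(u_i(a,b')-u_i(a,b)\big)<0.$$

Assumption D is the P-function property of Moré and Rheinboldt (1973), imposed on $-u$ only along the agent's indifference sets.

**Assumption E.** *Ample pockets.* Let $(a,b)$ and $(a',b')$ be feasible with $u_0(a,b)=u_0(a',b')$. If $b_i=\bar b_i(a)$ and $b'_i=0$, then $u_i(a,b)\le u_i(a',b')$.

Thus, among outcomes that the agent ranks equally, paying everything is no better than paying nothing. The **strong deep pockets** assumption of Boultzis (2020) asks for more: a constrained principal must be at her lowest feasible utility, whatever the action and the other bids.

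The last two assumptions use derivatives. When the utilities are differentiable in bids, define
$$M_{ij}=-\frac{\partial u_i}{\partial b_j},\qquad c_j=\frac{\partial u_0}{\partial b_j},$$
and let $M^j$ be the matrix $M$ with its $j$-th row replaced by the row vector $c$.

**Assumption F.** *Positive minors.* The utilities are differentiable in bids, and at every feasible pair all principal minors of $M,M^1,\dots,M^n$ are positive.

By Cramer's rule, this says that $M$ has positive principal minors and that all entries of $c_S(M_{SS})^{-1}$ are positive for every nonempty set $S$ of principals. This is the condition of Pang and Chandrasekaran (1985), applied to the transpose of $M$.

**Assumption G.** *Moderate externalities.* The agent cares about bids only through $\tilde b$. Each $u_i=U_i(a,b_i,\tilde b_{-i})$, where $U_i$ is differentiable in its last two arguments and $\partial U_i/\partial b_i<0$. At every feasible pair, the ratios
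$$\gamma_i=-\frac{\partial U_i/\partial\tilde b_{-i}}{\partial U_i/\partial b_i}$$
satisfy
$$\gamma_i>-1\ \text{ for all } i\qquad\text{and}\qquad\sum_{i:\gamma_i>0}\frac{\gamma_i}{1+\gamma_i}<1. \tag{1}$$

The **small externalities** assumption of Boultzis (2020) requires either $-1<\gamma_i\le0$ for all $i$ everywhere, or $0\le\gamma_i<1/(n-1)$ for all $i$ everywhere. Each case implies (1). Condition (1) also lets signs vary across principals and outcomes, and it lets one positive $\gamma_i$ be arbitrarily large.

**Proposition 1.**

**(i)** Strong conflict implies costly substitution, and effective conflict at all feasible pairs.

**(ii)** Strong conflict holds if there are no externalities, that is, if each $u_i$ is independent of $b_{-i}$. It also holds under positive minors, and under moderate externalities.

**(iii)** Strong deep pockets implies ample pockets. It also makes assumptions A and B equivalent at every feasible pair.

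**(iv)** Assumptions A and B are equivalent at any feasible pair at which all bids are equal and all budgets are equal.

Proof: See appendix B.1.

## 3 Results

The first result identifies the preferences over bids that guarantee efficiency.

**Proposition 2.** *Efficiency*

**a)** A truthful equilibrium $(a^o,b^o(\cdot))$ is efficient if effective conflict holds at $(a,b^o(a))$ for every $a\in A$.

**b)** Suppose that $A$ has at least two elements. Effective conflict holds at all feasible pairs if and only if every truthful equilibrium of every shift of the game is efficient.

Proof: See appendix A.2.

The reason for singling out unconstrained principals is as follows. At an action that the agent rejects, a constrained principal may be above her target. She can then lose from a change in bids and still be better off than in equilibrium. An unconstrained principal has no such margin, by (T2). Only her losses are sure to block a Pareto improvement.

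The next result shows that the sign requirement in assumption F is close to necessary.

**Proposition 3.** *Negative minors*

Suppose that the utilities are differentiable in bids and that $A$ has at least two elements. Let $(a,b)$ satisfy $0<b_i<\bar b_i(a)$ and $c_i>0$ for all $i$. If some principal minor of $M,M^1,\dots,M^n$ is negative at $(a,b)$, then a game obtained by lowering budgets and shifting has an inefficient truthful equilibrium.

Proof: See appendix B.2.

Efficiency results say nothing about a game that has no truthful equilibrium, so I now consider existence.

**Proposition 4.** *Existence*

Suppose that $A$ is finite or that costly substitution holds.

**a)** A weak truthful equilibrium exists.

**b)** Under ample pockets, a truthful equilibrium exists.

**c)** Under strong conflict, and with arbitrary budgets, there is an efficient weak truthful equilibrium with continuous bidding functions.

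Proof: See appendix A.3.

Parts (a) and (b) assume no concavity, differentiability, symmetry or conflict of interests. The difficulty is that all principals must reach their targets at one and the same action. Also, for each principal the agent must have an equally good action at which she pays nothing. With externalities, a change in one target can move all bids in either direction.

The proof meets both requirements by solving, on a finite set of actions and jointly with the bids, the equations
$$r_i=\min_a\{u_i(a,0,b_{-i}(a))+m\rho(a)\}.$$
Here $\rho(a)$ is what the agent loses by choosing $a$ instead of an optimal action, and $m$ is large. Evaluating the bracket at an optimal action shows that every principal reaches her target there. At the action that attains the minimum, principal $i$ bids nothing and the agent's loss is at most of order $1/m$.

The following proposition collects the conclusions in terms of the primitives.

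**Proposition 5.** *Results*

**a)** Suppose that a game has no externalities, moderate externalities or positive minors. Then all its truthful equilibria are efficient, and it has an efficient weak truthful equilibrium. If it also has ample pockets, it has an efficient truthful equilibrium.

**b)** Suppose that a game has strong deep pockets, and conflict of interests at all feasible pairs. Then all its truthful equilibria are efficient. At least one exists if $A$ is finite or costly substitution holds.

**c)** Suppose that budgets are identical and that conflict of interests holds wherever all bids are equal. Then every truthful equilibrium with identical bidding functions is efficient.

Proof: Combine propositions 1, 2(a) and 4.

Boultzis (2020) calls a truthful equilibrium valid if it is efficient and has two further properties, plausibility and ease of calculation. He derives those two from opposing monotonicity alone, so efficiency is the only part of validity that restricts externalities. Part (a) above contains the efficiency claims of his proposition 5(a). Part (c) contains that of his proposition 5(b), since his proposition 1(iv) derives conflict of interests at symmetric pairs from symmetric negative externalities.

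## 4 Discussion

Two examples show why the hypotheses take the form they do. Both use lemma 1 of appendix A.1 to verify an equilibrium. The first shows that conflict of interests cannot replace effective conflict.

**Example 1**

Let $n=2$ and $A=\{0,1\}$, and let both budgets equal $4$. The utilities are
$$u_0=b_1+b_2-4.5a,\qquad u_1=8a-b_1-2b_2,\qquad u_2=9a-b_2-2b_1.$$
The sum $3u_0+u_1+u_2$ does not depend on bids, so conflict of interests holds everywhere.

Consider $b(0)=(0,0)$ and $b(1)=(0,4)$. The payoffs $(u_0,u_1,u_2)$ are $(0,0,0)$ at action $0$ and $(-0.5,0,5)$ at action $1$. The profile is truthful relative to $r=(0,0)$, and with action $0$ it forms a truthful equilibrium. Yet action $1$ with bids $(3,2)$ gives $(0.5,1,1)$. The move from $(0,4)$ to $(3,2)$ hurts only principal 2, who was constrained.

The second example shows that ample pockets cannot simply be deleted from proposition 4(b). It also shows that the targets in proposition 4(a) cannot always equal equilibrium utilities. That budgets can cause nonexistence was noted by Ko (2011).

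**Example 2**

Let $n=3$ and $A=\{1,2,3\}$, and let all budgets equal $1$. Put $u_0=\tilde b$ and $u_i=v_i(a)-b_i$, where
$$v(1)=(0,10,5),\qquad v(2)=(5,0,10),\qquad v(3)=(10,5,0).$$
Suppose that a weak equilibrium is truthful relative to its own utility vector $r$. By cyclic symmetry, let its action be $1$. Principal 1 can secure zero by never bidding, so $b_1(1)=0$ and $r_1=0$. Also $r_2\ge9$ and $r_3\le5$. Truthfulness then gives $b_1(2)=1$ and $b_2(3)=0$.

Now let principal 3 offer $1$ for action $2$ and nothing otherwise. The agent receives at least $2$ from action $2$ and at most $1$ from each other action. Principal 3 therefore obtains $9>r_3$, a contradiction. In particular, the game has no truthful equilibrium.

A weak truthful equilibrium does exist. Take $r=(0,0,0)$, so that each principal bids $1$ on the two actions she values, and let the agent pick any action.

Finally, consider costly substitution. In parts (a) and (b) of proposition 4 it serves only to prevent a limiting argument from assigning two bid vectors to one action. It is unnecessary if the agent's choice includes a payoff-irrelevant label from $\{0,\dots,n\}$ on which bids may depend (see the remark in appendix A.3). I do not know whether it can be dropped for infinite $A$ without such labels.

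## 5 Applications

In both applications $n\ge2$, there are at least two actions, and budgets are positive constants. The agent's utility is $u_0=v_0(a)+\tilde b$. All functions $v_k$ are continuous, and $\operatorname{osc}f=\max f-\min f$.

### 5.1 Lobbying with financial externalities

Let
$$u_i=v_i(a)-b_i+\gamma_i\tilde b_{-i},$$
with constant $\gamma_i$. A lobby that supports the incumbent gains when others fund his campaign, so it has $\gamma_i>0$. A lobby that opposes him has $\gamma_i<0$. Maasland and Onderstal (2007) study externalities of this kind in auctions.

**Proposition 6.** *Financial externalities*

**a)** All truthful equilibria are efficient, for every choice of $v_0,\dots,v_n$, if and only if either (1) holds or $\gamma_i=-1$ for all $i$.

**b)** A truthful equilibrium exists if, for all $i$,
$$\gamma_i>-1\qquad\text{and}\qquad(1+\gamma_i)\bar b_i\ge\operatorname{osc}(v_i-\gamma_iv_0).$$

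Proof: See appendix B.3.

For instance, $\gamma=(5,\,0.1,\,-0.9)$ satisfies (1), although it violates small externalities in both sign and size. In the isolated case where every $\gamma_i=-1$, the principals care only about total bids, as in the public good application of Boultzis (2020). Part (b) places no upper bound on the $\gamma_i$.

### 5.2 Lobbying on a network

Suppose now that a lobby benefits from the contributions of its allies. Let
$$u_i=v_i(a)-b_i+h_i(b_{-i}),\qquad 0\le\frac{\partial h_i}{\partial b_j}\le\Gamma_{ij},$$
where $h_i$ is differentiable and $\Gamma$ is a nonnegative matrix with zero diagonal. The identity of the contributor matters here, so small externalities does not apply in general. Put $\omega_i=\operatorname{osc}v_i$.

**Proposition 7.** *Networks*

**a)** If the spectral radius of $\Gamma$ is below one, all truthful equilibria are efficient. If in addition $\bar b_i>((I-\Gamma)^{-1}\omega)_i$ for all $i$, a truthful equilibrium exists.

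**b)** If $h_i=(\Gamma b)_i$ for all $i$ and the spectral radius is at least one, some choice of $v_0,\dots,v_n$ admits an inefficient truthful equilibrium.

Proof: See appendix B.4.

The budget threshold in (a) is a weighted Bonacich centrality, a quantity familiar from the network games of Ballester et al. (2006).

## 6 Conclusions

Under opposing monotonicity, and with at least two actions, effective conflict is the weakest restriction on preferences over bids that makes truthful equilibria efficient however the players value the actions. Under ample pockets, truthful equilibria exist whenever the action set is finite or costly substitution holds.

Two questions are left open. One is existence with infinitely many actions when costly substitution fails. The other is existence in private common agency, where a bid may depend on only part of the action and the construction used here does not apply.

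## A Appendix

### A.1 A sufficient condition for equilibrium

Call $(a^o,b(\cdot),r)$ **anchored** if:

- **(K1)** $b(\cdot)$ is truthful relative to $r$;
- **(K2)** $a^o$ is optimal under $b(\cdot)$, and $u(a^o,b(a^o))\ge r$;
- **(K3)** for every $i$ there is an optimal action $a^i$ with $b_i(a^i)=0$ and $u_i(a^i,b(a^i))\le r_i$.

The following lemma is a variant of proposition 3B in Boultzis (2020). The use of the actions $a^i$ goes back to Bernheim and Whinston (1986).

**Lemma 1.** If $(a^o,b(\cdot),r)$ is anchored, then $(a^o,b(\cdot))$ is a weak truthful equilibrium. If also $u(a,b(a))\le r$ for every optimal $a$, it is a truthful equilibrium.

**Proof.** Let $w=u_0(a^o,b(a^o))$. Suppose that $i$ switches to $\hat b_i(\cdot)$ and that $a'$ is then optimal. By (K3) and monotonicity,
$$u_0(a',\hat b_i(a'),b_{-i}(a'))\ \ge\ u_0(a^i,\hat b_i(a^i),b_{-i}(a^i))\ \ge\ w\ \ge\ u_0(a',b(a')). \tag{2}$$
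Hence $\hat b_i(a')\ge b_i(a')$.

If $\hat b_i(a')>b_i(a')$, then $i$ was unconstrained at $(a',b(a'))$. By (T2), her new utility at $a'$ is less than $u_i(a',b(a'))\le r_i$.

If $\hat b_i(a')=b_i(a')$, all terms in (2) are equal. Then $\hat b_i(a^i)=0$, the action $a^i$ is optimal after the deviation, and it gives $i$ at most $r_i$.

In both cases some optimal action gives $i$ at most $r_i\le u_i(a^o,b(a^o))$. This proves the first claim.

In the second case, (2) also shows that $a'$ was optimal under $b(\cdot)$. Under the additional hypothesis, $a'$ itself therefore gives $i$ at most $r_i$. That hypothesis and (K2) also give $u(a^o,b(a^o))=r$. This proves the second claim. Q.E.D.

### A.2 Proof of proposition 2

**Part (a).** The argument refines those of Dixit et al. (1997) and Boultzis (2020). Let $w$ and $r$ be the equilibrium utilities of the agent and the principals. Suppose that the feasible pair $(a,b')$ Pareto dominates the equilibrium, and put $b=b^o(a)$. Then
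$$u_0(a,b')\ge w\ge u_0(a,b).$$
By (T2), every principal who is unconstrained at $(a,b)$ has
$$u_i(a,b')\ge r_i\ge u_i(a,b).$$
Effective conflict therefore rules out $u_0(a,b')>u_0(a,b)$. Thus $u_0(a,b')=w=u_0(a,b)$.

Since the agent does not gain, $u(a,b')>r$. Since $a$ is optimal under $b^o(\cdot)$, definition 2 with unchanged bidding functions gives $u(a,b)\le r$. So $u(a,b')>u(a,b)$ while the agent is indifferent. This contradicts A2.

**Part (b).** Effective conflict is unaffected by shifts, so necessity of efficiency under effective conflict follows from (a). For the converse, suppose that effective conflict fails at $(a^*,b)$. Then some $b'\in B(a^*)$ satisfies one of the following:

- **(I)** $u_0(a^*,b')>u_0(a^*,b)$, and $u_i(a^*,b')\ge u_i(a^*,b)$ for all $i$ unconstrained at $(a^*,b)$;
- **(II)** $u_0(a^*,b')=u_0(a^*,b)$ and $u(a^*,b')>u(a^*,b)$.

A violation of A2 in which the agent strictly gains falls under (I).

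*Targets.* Define
$$r_0=\tfrac12\big(u_0(a^*,b)+u_0(a^*,b')\big),\qquad r_i=\min\{u_i(a^*,b),u_i(a^*,b')\}.$$
Write $r=(r_1,\dots,r_n)$ and $g_k=u_k(a^*,b)-r_k$ for $k=0,\dots,n$. In case (I) we have $g_0<0$ and $g_i\ge0$, with $g_i>0$ only for constrained $i$. In case (II) every $g_k$ is zero. In both cases the payoffs at $(a^*,b')$ Pareto dominate $(r_0,r)$.

*Bids.* Choose $a^o\ne a^*$. With $d$ the metric on $A$, put
$$\tau(a)=\frac{d(a,a^o)}{d(a,a^o)+d(a,a^*)},\qquad\theta=\min\{1,2\tau\},\qquad\eta=\max\{0,2\tau-1\}.$$
The functions $\theta$ and $\eta$ are continuous, vanish at $a^o$ and equal one at $a^*$. Moreover, $\eta(a)>0$ implies $\theta(a)=1$.

Let $s_i=1$ if $i$ is constrained at $(a^*,b)$, and $s_i=b_i/\bar b_i(a^*)$ otherwise. Define
$$b_i^o(a)=\theta(a)s_i\bar b_i(a).$$
This profile is feasible and continuous, with $b^o(a^o)=0$ and $b^o(a^*)=b$.

*Shift.* Let
$$v_k(a)=r_k+\eta(a)g_k-u_k(a,b^o(a)),\qquad\hat u_k=u_k+v_k.$$
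The $v_k$ are continuous and vanish at $a^*$, and
$$\hat u_k(a,b^o(a))=r_k+\eta(a)g_k.$$

In the shifted game, (T1) holds because $g_i\ge0$. If $\hat u_i(a,b^o(a))>r_i$, then $\theta(a)=s_i=1$, so $i$ is constrained and (T2) holds. The action $a^o$ is optimal because $g_0\le0$. It carries zero bids and gives the payoffs $(r_0,r)$. Hence $(a^o,b^o(\cdot),r)$ is anchored, with $a^i=a^o$ for all $i$.

Every optimal action gives the principals exactly $r$. In case (I) this is because optimality forces $\eta(a)=0$, and in case (II) it is because every $g_i=0$. By lemma 1, $(a^o,b^o(\cdot))$ is a truthful equilibrium of the shifted game. The shift vanishes at $a^*$, so $(a^*,b')$ dominates it. Q.E.D.

### A.3 Proof of proposition 4

**Lemma 2.** If $A$ is finite or costly substitution holds, an anchored triple exists.

**Proof.** The set of feasible pairs is compact. Choose $L$ such that $|u_k|\le L$ on this set for $k=0,\dots,n$.

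*Step 1: a fixed point.* For each positive integer $m$, take a finite set $A_m\subseteq A$ that comes within $1/m$ of every action. If $A$ is finite, take $A_m=A$. Consider the nonempty compact convex set
$$Z_m=[-L,L]^n\times\prod_{a\in A_m}B(a).$$
For $(r,b(\cdot))\in Z_m$, define
$$w=\max_{a\in A_m}u_0(a,b(a)),\qquad\rho(a)=w-u_0(a,b(a)).$$
Map $(r,b(\cdot))$ to $(r',b'(\cdot))$, where
$$b'_i(a)=\min\Big\{\bar b_i(a),\ \max\{0,\ b_i(a)+u_i(a,b(a))-r_i\}\Big\}, \tag{3}$$
$$r'_i=\min_{a\in A_m}\big\{u_i(a,0,b_{-i}(a))+m\rho(a)\big\}. \tag{4}$$
Formula (3) is the usual projection map for a complementarity problem. Since $\rho$ is nonnegative and vanishes somewhere, $r'_i\in[-L,L]$. The map is thus a continuous self-map of $Z_m$, and Brouwer's theorem gives a fixed point $(r^m,b^m(\cdot))$. Let $w_m$ and $\rho_m$ be the corresponding values of $w$ and $\rho$.

*Step 2: properties of the fixed point.* Formula (3) strictly lowers a positive bid when $u_i<r_i$, and strictly raises an unconstrained bid when $u_i>r_i$. Hence $b^m(a)$ is truthful relative to $r^m$ at every $a\in A_m$.

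Choose $a^0_m\in A_m$ with $\rho_m(a^0_m)=0$. I claim that
$$u(a^0_m,b^m(a^0_m))\ge r^m. \tag{5}$$
For a principal with a positive bid at $a^0_m$, this is (T1). For a principal with a zero bid, it follows by evaluating the bracket in (4) at $a^0_m$.

Next, let $a^i_m$ attain the minimum in (4) for principal $i$. Then
$$u_i(a^i_m,0,b^m_{-i}(a^i_m))=r_i^m-m\rho_m(a^i_m)\le r_i^m.$$
If her bid at $a^i_m$ were positive, her utility there would be strictly below $r_i^m$, contrary to (T1). Therefore
$$b^m_i(a^i_m)=0,\qquad u_i(a^i_m,b^m(a^i_m))\le r^m_i,\qquad 0\le\rho_m(a^i_m)\le\frac{2L}{m}. \tag{6}$$

*Step 3: limits.* Pass to a subsequence along which $r^m\to r$, $w_m\to w$, and
$$(a^k_m,b^m(a^k_m))\to(a^k,\beta^k),\qquad k=0,\dots,n.$$
Truthfulness is preserved when actions, bids and targets converge. Indeed, the premises of (T1) and (T2) are strict inequalities, their conclusions are weak inequalities, and all functions involved are continuous. Thus $\beta^k$ is truthful at $a^k$ relative to $r$. From (5) and (6),
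$$u_0(a^k,\beta^k)=w,\qquad u(a^0,\beta^0)\ge r,\qquad\beta^i_i=0,\qquad u_i(a^i,\beta^i)\le r_i \tag{7}$$
for all $k=0,\dots,n$ and $i=1,\dots,n$.

*Step 4: consistency.* I show that $a^k=a^l$ implies $\beta^k=\beta^l$. If $A$ is finite, then $a^k_m=a^l_m$ for all large $m$, and the claim follows.

Otherwise costly substitution holds. Let $\beta$ and $\beta'$ be truthful at the same action $a$ relative to $r$. If $\beta'_i>\beta_i$, then $\beta'_i>0$ and $\beta_i<\bar b_i(a)$, so $u_i(a,\beta')\ge r_i\ge u_i(a,\beta)$. The same holds with $\beta$ and $\beta'$ interchanged, so
$$(\beta'_i-\beta_i)\big(u_i(a,\beta')-u_i(a,\beta)\big)\ge0\quad\text{for all }i. \tag{8}$$
By (7), the agent is indifferent between $\beta^k$ and $\beta^l$. Costly substitution and (8) force them to be equal.

*Step 5: the other actions.* Set $b(a^k)=\beta^k$, which is well defined by step 4. For any other action $a$, take $a_m\in A_m$ with $a_m\to a$ along the subsequence of step 3, and let $b(a)$ be a limit point of $b^m(a_m)$. Then $b(a)$ is feasible and truthful at $a$ relative to $r$, and $u_0(a,b(a))\le w$. Together with (7), this shows that $(a^0,b(\cdot),r)$ is anchored. Q.E.D.

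**Remark.** Suppose that $A$ is replaced by $A\times\{0,\dots,n\}$, with utilities and budgets independent of the label. One can then assign $\beta^k$ to $(a^k,k)$ and treat all other labelled actions as in step 5. Step 4 is not needed, so lemma 2, and with it parts (a) and (b) below, hold without finiteness or costly substitution.

**Part (a).** This follows from lemmas 1 and 2.

**Part (b).** Take an anchored triple, an optimal action $a$ and a principal $i$. If she is unconstrained at $(a,b(a))$, then $u_i(a,b(a))\le r_i$ by (T2). If she is constrained, compare $a$ with $a^i$. The agent is indifferent between them and $b_i(a^i)=0$, so ample pockets gives
$$u_i(a,b(a))\le u_i(a^i,b(a^i))\le r_i.$$
The second claim of lemma 1 now applies.

**Part (c).** Take an anchored triple $(a^0,b(\cdot),r)$, and let $w$ be the agent's maximal utility. Strong conflict and (8) imply that each action has only one truthful vector relative to $r$. By step 3, the graph of $b(\cdot)$ is therefore closed. As bids are bounded, $b(\cdot)$ is continuous.

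The set $K$ of optimal actions with $u(a,b(a))\ge r$ is then compact, and it contains $a^0$. Let $a^o$ maximize $\sum_{i=1}^n u_i(a,b(a))$ on $K$. The triple $(a^o,b(\cdot),r)$ is anchored, so it gives a weak truthful equilibrium.

Suppose that $(a,b')$ dominates this equilibrium. Then $u_0(a,b')\ge w\ge u_0(a,b(a))$. Any $i$ with $b'_i>b_i(a)$ is unconstrained at $(a,b(a))$, so $u_i(a,b')\ge r_i\ge u_i(a,b(a))$. Strong conflict forces $b'=b(a)$. Hence the agent gets exactly $w$, the action $a$ belongs to $K$, and the principals' total utility is higher at $a$ than at $a^o$. This contradicts the choice of $a^o$. Q.E.D.

## B Further proofs

### B.1 Proof of proposition 1

**Proof of (i).** Costly substitution is immediate. The principal supplied by strong conflict has $b_i<b'_i\le\bar b_i(a)$, so A1 holds with an unconstrained principal. If $u(a,b')>u(a,b)$, then $b'\neq b$ and no principal loses. Strong conflict then gives $u_0(a,b')<u_0(a,b)$, which is A2.

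**Proof of (ii).** Fix $a$ and omit it from the notation. Suppose that strong conflict fails for $b\ne b'$, and let $S=\{i:b'_i>b_i\}$. Then
$$u_0(b')\ge u_0(b),\qquad u_i(b')\ge u_i(b)\quad\text{for all }i\in S. \tag{9}$$
The set $S$ is nonempty because $u_0$ is strictly increasing.

*No externalities.* Every member of $S$ strictly loses, which contradicts (9).

*Positive minors.* I use the following result (Gale and Nikaido, 1965, theorem 3).

> Let $F$ be a differentiable map from a closed rectangle in $R^k$ to $R^k$, whose Jacobian has only positive principal minors at every point. If $x\ge y$ and $F(x)\le F(y)$, then $x=y$.

Let $D=\{j:b'_j<b_j\}$, and put $\delta_j=b_j-b'_j>0$ for $j\in D$.

If $D$ is empty, apply the theorem to $F(x)=-u_S(x,b_{-S})$ on $\prod_{i\in S}[b_i,b'_i]$. Its Jacobian is $M_{SS}$, and (9) gives $F(b'_S)\le F(b_S)$. Hence $b'_S=b_S$, a contradiction.

If $D$ is nonempty, I combine all the falling bids into one variable. For $x\in\prod_{i\in S}[b_i,b'_i]$ and $t\in[0,1]$, let $y(x,t)\in B(a)$ have coordinates $x_i$ on $S$, $b_j-t\delta_j$ on $D$, and those of $b$ elsewhere. Define
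$$F(x,t)=\big(-u_S(y(x,t)),\,-u_0(y(x,t))\big).$$
Its Jacobian is
$$\begin{pmatrix}M_{SS}&-\sum_{j\in D}\delta_jM_{Sj}\\[2pt]-c_S&\sum_{j\in D}\delta_jc_j\end{pmatrix}.$$
A principal minor that omits the last index is a principal minor of $M$. Consider one that uses the last index and a possibly empty set $T\subseteq S$. Change the signs of its last row and last column, and use linearity in the last column. The minor equals
$$\sum_{j\in D}\delta_j\det\begin{pmatrix}M_{TT}&M_{Tj}\\c_T&c_j\end{pmatrix}=\sum_{j\in D}\delta_j\det M^j_{T\cup\{j\},\,T\cup\{j\}}>0.$$
So the theorem applies. By (9), $F(b'_S,1)\le F(b_S,0)$, and hence $(b'_S,1)=(b_S,0)$. This is a contradiction.

*Moderate externalities.* Strong conflict depends on $u_0$ only through its ranking of bid vectors at a fixed action. We may therefore take $u_0=\tilde b$, so that $c=(1,\dots,1)$. Let $e_i$ be the $i$-th unit vector. Row $i$ of $M$ is a positive multiple of $(1+\gamma_i)e_i-\gamma_ic$.

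Up to a positive factor, the principal minor of $M$ on a set $T$ is thus the determinant of a diagonal matrix minus a rank one matrix. It equals
$$\prod_{i\in T}(1+\gamma_i)\cdot\Big(1-\sum_{i\in T}\frac{\gamma_i}{1+\gamma_i}\Big).$$
For $j\notin T$, the minor of $M^j$ on $T$ is the same. For $j\in T$, remove the positive factors and add $\gamma_i$ times row $j$ to each other row $i$. The minor becomes $\prod_{i\in T\setminus\{j\}}(1+\gamma_i)$. All these numbers are positive by (1), so the previous case applies.

**Proof of (iii).** Under strong deep pockets, a constrained principal is at her lowest feasible utility. This gives ample pockets. It also means that she cannot be the principal who loses in A1.

**Proof of (iv).** If the agent gains from $b'$, some bid rises. The common bid is then below the common budget, so every principal is unconstrained. Q.E.D.

### B.2 Proof of proposition 3

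Let $N$ be a principal submatrix with negative determinant, indexed by $S$. We may assume that either $N=M_{SS}$, or $N=M^j_{SS}$ with $j\in S$. A real matrix with negative determinant has a negative real eigenvalue $-\kappa$. Let $z$ be a corresponding real eigenvector of $N$, extended by zeros outside $S$.

In the first case, choose the sign of $z$ so that $cz\ge0$. In the second, choose it so that $z_j\le0$, which gives $cz=-\kappa z_j\ge0$. In both cases
$$z_i>0\ \Rightarrow\ (Mz)_i=-\kappa z_i<0.$$
All entries of $c$ are positive, $z\neq0$ and $cz\ge0$, so $z$ has a positive coordinate. Increase that coordinate slightly. Then $cz>0$, and still $(Mz)_i<0$ whenever $z_i>0$.

For small $\varepsilon>0$, the vector $b'=b+\varepsilon z$ is feasible. The agent and all principals with $z_i>0$ strictly prefer it to $b$. Lower each budget function to
$$\min\big\{\bar b_i(\cdot),\ \max\{b_i,b'_i\}\big\}.$$
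Both $b$ and $b'$ remain feasible at $a$. The unconstrained principals at $(a,b)$ are now exactly those with $z_i>0$. Hence effective conflict fails, and proposition 2(b) gives the required shift. Q.E.D.

### B.3 Proof of proposition 6

A change $z$ in bids changes the agent's utility by $\tilde z$, and that of principal $i$ by
$$\gamma_i\tilde z-(1+\gamma_i)z_i. \tag{10}$$

**Part (a).** By proposition 2(b), it suffices to determine when effective conflict holds at all feasible pairs. Under (1) it does, by proposition 1. If every $\gamma_i=-1$, then (10) equals $-\tilde z$ for all $i$. This gives A2. It also shows that when the agent gains, every principal loses, including one whose bid rises and who was therefore unconstrained.

In each remaining case I specify a direction $z$. Let $b_i=0$ if $z_i>0$ and $b_i=\bar b_i$ otherwise. Then $b+\varepsilon z$ is feasible for small $\varepsilon>0$, and the unconstrained principals at $b$ are those with $z_i>0$.

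1. Suppose that some $\gamma_i<-1$. Take $j\ne i$ and $z=e_i-(1-\delta)e_j$, with $\delta>0$ small. The agent gains. So does $i$, the only unconstrained principal.

2. Suppose that $\gamma_i=-1<\gamma_j$ for some $i,j$. Take $z=e_i-e_j$. Principal $j$ gains and all other players are indifferent, so A2 fails.

3. Suppose that every $\gamma_i>-1$, but that the sum $\sigma$ in (1) is at least one. Take $z_i=\gamma_i/(1+\gamma_i)$ if $\gamma_i>0$, and $z_i=0$ otherwise. Then $\tilde z=\sigma>0$, and (10) equals $\gamma_i(\sigma-1)\ge0$ for every unconstrained principal.

Effective conflict fails in all three cases.

**Part (b).** Setting $\tilde z=0$ in (10) gives costly substitution. Moreover,
$$u_i=(v_i-\gamma_iv_0)(a)+\gamma_iu_0-(1+\gamma_i)b_i.$$
For two pairs as in assumption E, it follows that
$$u_i(a,b)-u_i(a',b')\le\operatorname{osc}(v_i-\gamma_iv_0)-(1+\gamma_i)\bar b_i\le0.$$
So ample pockets holds, and proposition 4(b) applies. Q.E.D.

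### B.4 Proof of proposition 7

**Part (a).** For bid vectors $b$ and $b'$, let $z$ be the coordinatewise positive part of $b'-b$. The mean value theorem gives
$$h_k(b'_{-k})-h_k(b_{-k})\le(\Gamma z)_k. \tag{11}$$
Suppose that, at a fixed action, no principal whose bid rises is hurt by the move from $b$ to $b'$. Then (11) gives $z\le\Gamma z$. Hence $0\le z\le\Gamma^mz\to0$, so $b'\le b$. If $b'\neq b$, the agent strictly loses. This proves strong conflict, and efficiency follows from propositions 1(i) and 2(a).

Strong conflict implies costly substitution, so lemma 2 gives an anchored triple. Fix $i$ and an action $a$, and now let $z$ be the positive part of $b(a)-b(a^i)$. If $z_k>0$, then $b_k(a)>0$ and $b_k(a^i)<\bar b_k$. Truthfulness gives
$$u_k(a,b(a))\ge r_k\ge u_k(a^i,b(a^i)).$$
With (11), this yields $z_k\le\omega_k+(\Gamma z)_k$, an inequality that is trivial when $z_k=0$. Since $(I-\Gamma)^{-1}=\sum_{m\ge0}\Gamma^m$ is nonnegative, $z\le(I-\Gamma)^{-1}\omega$. As $b_i(a^i)=0$,
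$$b_i(a)=z_i\le((I-\Gamma)^{-1}\omega)_i<\bar b_i.$$
No principal is ever constrained, so (T2) gives $u(a,b(a))\le r$ for all $a$. Lemma 1 then gives a truthful equilibrium.

**Part (b).** By the Perron–Frobenius theorem, there is a nonzero $z\ge0$ with $\Gamma z=\lambda z$, where $\lambda\ge1$ is the spectral radius. Moving from zero bids to $\varepsilon z$, with $\varepsilon>0$ small, benefits the agent. It changes the principals' utilities by $\varepsilon(\lambda-1)z\ge0$. So A1 fails, and proposition 2(b) applies. Q.E.D.
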